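# The uninsurable part of private risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to first order in impatience, how much private information costs an overlapping-generations society that balances its budget in every period. Types follow any finite Markov chain with positive transition probabilities. Utility is bounded, the first best is regular and strictly implementable with transfers, and individuals can be rewarded and punished. Hidden income, taste shocks and private skills are examples. Let $\alpha$ be the survival probability, $r$ the private discount factor and $\rho\ge r$ the social one. As $\alpha r\to1$, the least welfare loss is
$$\Big(\frac{\sigma^2}{2T}+o(1)\Big)\Big(1-\frac{\alpha r^2}{\rho}\Big),$$
where $T$ measures risk tolerance and $\sigma^2$ is the least long-run variance of a payment scheme implementing the first best. An explicit mechanism approaches this bound with exact incentive compatibility, exact budget balance and no immiseration. When $\sigma>0$, all asymptotically optimal mechanisms give a randomly sampled individual the same allocation to leading order. It is driven by an autoregression with coefficient $r/\rho$, whose limiting distribution lies in an explicit family between the normal and Laplace laws.

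## 1 Introduction

Hidden income can be insured only in part. In Green (1987) and Thomas and Worrall (1990), the efficient contract obtains truthful reports by spreading future utility, and in the long run it immiserates the individual. Bloedel, Krishna and Leukhina (2025) extend this conclusion to persistent income. Thomas and Worrall also show that the loss from private information vanishes as individuals become patient. These results do not say how large the loss is, or how much larger it becomes when society protects its future members.

Ogaku (2026) takes up the second question in a stationary overlapping-generations economy with i.i.d. income. Adapting Marcet and Marimon (1992), that paper moves each shock into promised utility, so that average promises do not fall with age. It then uses a second-order approximation to find promises that can be financed date by date. We ask for the best that *any* mechanism can do in such a society, and we allow persistence and more general private information.

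Under the assumptions of Section 2, we obtain three results for patient individuals.

1. We find the exact leading term of the welfare loss (Theorem 1). It separates into risk tolerance, an incentive constant $\sigma^2$, and the factor $1-\alpha r^2/\rho$. Guaranteeing average utility to every cohort at every age corresponds to $\rho=1$. With infinite lives, this guarantee asymptotically doubles the cost of private information.
2. We approach the bound by a mechanism that keeps one account and finitely many past reports (Theorem 2). Every continuation utility stays close to the first best after every history. A floor on individual utility, as in Atkeson and Lucas (1995), is therefore free at first order if it is fixed below the first-best level.
3. We show that efficiency determines inequality and mobility (Theorem 3). When $\sigma>0$, all asymptotically optimal mechanisms share the same leading-order dynamics.

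The closest results on the size of the loss give its order. With i.i.d. uncertainty, Balseiro, Gurkan and Sun (2019) and Blanchard and Jaillet (2024) obtain rates for allocation without money, and Sugaya and Wolitzky (2025) obtain rates for repeated agency and games. With persistence, Loch-Temzelides (2026) studies a continuous-time version of Atkeson and Lucas (1992). He bounds the loss by $O(1/s)$ in the switching speed $s$, with a lower bound of the same order under a condition on transitions. We identify the constant, for every positive transition matrix and every social discount factor $\rho\in[r,1]$. We do not use the first-order approach, which can fail under persistence (Battaglini and Lamba, 2019).

Phelan (2006) and Farhi and Werning (2007) show that concern for future generations produces bounded inequality and social mobility when shocks are i.i.d. Our results give the cost of that concern, the rate of mobility and the shape of the distribution in the patient limit, with persistent shocks.

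Several ingredients are borrowed. Vectors of promised utilities are due to Fernandes and Phelan (2000). The use of continuation utility as a transfer in an undiscounted Markov problem follows Hörner, Takahashi and Vieille (2015). That the loss should be curvature times the variance of promises is familiar from the patient limit of the moral-hazard model of Sannikov (2008). Removing the singular part of a multiplier is an idea going back to Bewley (1972). The main new step is a stationary dual certificate that bounds the variance of promises in every mechanism, however history dependent.

Section 2 describes the model and Section 3 states the results. Section 4 gives examples and Section 5 concludes. Proofs are in the appendices.

## 2 Model

### 2.1 Environment

There is a unit mass of individuals at date $0$. Each survives to the next date with probability $\alpha\in(0,1]$, and a cohort of mass $1-\alpha$ is born at each later date. Individuals discount at $r\in(0,1)$. Put
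$$\beta=\alpha r,\qquad \delta=1-\beta .$$
Lifetime and continuation utilities are normalized by $\delta$.

An individual of age $n$ privately observes a type $\theta_n\in\{1,\dots,M\}$, where $M\ge2$. Types follow a Markov chain with transition matrix $P$, all of whose entries are positive. We write $P_i$ for row $i$. The chain starts from its invariant law $\pi$ and is independent across individuals and of survival. Cross-sectional averages equal expectations.

Outcomes lie in a closed set $X\subset\mathbb R^d$. A nonempty set $\mathcal L$ of pairs $(i,j)$, $i\neq j$, lists the possible lies. A type $i$ who reports $j$ and receives $x$ has utility $U_{ij}(x)$ and costs the planner $k_j(x)$. These functions are continuous, and the $U_{ij}$ are **bounded**. All primitives other than $\alpha$, $r$ and the social discount factor are held fixed.

### 2.2 Symmetric-information benchmark

**Assumption 1** (Regular first best). There are $\lambda>0$ and interior points $x_j^*$, with $\sum_j\pi_jk_j(x_j^*)=0$, such that each regret function
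$$\ell_j(x)=\lambda^{-1}\big[k_j(x)-k_j(x_j^*)\big]-\big[U_{jj}(x)-U_{jj}(x_j^*)\big]$$
is nonnegative and bounded away from zero outside every neighborhood of $x_j^*$. Near $x_j^*$, both $U_{jj}$ and $k_j$ are $C^2$. At $x^*_j$, the Hessian $S_j$ of $\ell_j$ is positive definite and $\nabla U_{jj}\ne0$.

First-best welfare is $W^*=\sum_j\pi_jU_{jj}(x_j^*)$. Define
$$v_j=S_j^{-1}\nabla U_{jj}(x_j^*),\qquad T_j=v_j\cdot\nabla U_{jj}(x_j^*)>0,\qquad T=\sum_j\pi_jT_j .$$
The cheapest way to change type $j$'s utility by a small amount $y$ is to move along $v_j$. The resulting regret is $y^2/(2T_j)+o(y^2)$.

### 2.3 Private information and mechanism design

A mechanism assigns an outcome as a function of the individual's cohort, his reports so far and lotteries that he observes. It is *incentive compatible* if truth-telling is optimal among all reporting strategies. It is *sequentially incentive compatible* if this holds after every history. It is *feasible* if the population average of $k$ is at most zero at every date.

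Let $Y_t$ be average flow utility at date $t$. For $\rho\in[r,1)$, social welfare is
$$W_\rho=(1-\rho)\sum_{t\ge0}\rho^tY_t .$$
Let $W_1$ be the infimum, over cohorts and ages, of expected continuation utility. This is the guarantee that the martingale promises of Ogaku (2026) are designed to provide. For $\rho\in[r,1]$, let $\overline W_\rho$ be the supremum of $W_\rho$ over feasible incentive-compatible mechanisms.

The temptation to lie at the first best is
$$g_{ij}=U_{ij}(x_j^*)-U_{ii}(x_i^*).$$

**Assumption 2** (Incentives).

(a) Some $z\in\mathbb R^M$ satisfies $z_i-z_j>g_{ij}$ on $\mathcal L$.

(b) There are outcomes $x_j^+$ and $x_j^-$ with $U_{ii}(x_i^\pm)\ge U_{ij}(x_j^\pm)$ on $\mathcal L$ and
$$\sum_j\pi_jU_{jj}(x_j^-)<W^*<\sum_j\pi_jU_{jj}(x_j^+).$$

Part (a) says that the first best would be strictly implementable if utility were transferable. Part (b) supplies a reward and a punishment, which need not balance the budget. Both assumptions hold in the following three models.

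*Hidden income.* Incomes are $0\le e^1<\dots<e^M$, with mean $\mu$. The utility $u$ is bounded and continuous on $[0,\infty)$, and $C^2$ with $u'>0>u''$ on $(0,\infty)$. Income can be concealed but not overstated. Thus $X=[0,\infty)$, $\mathcal L=\{i>j\}$, $U_{ij}(c)=u(c+e^i-e^j)$ and $k_j(c)=c-e^j$. Here $x_j^*=\mu$ and $T=u'(\mu)^2/|u''(\mu)|$. Take $z_i=u'(\mu)e^i$, $x_j^-=e^j$ and $x_j^+=e^j+\mu$.

*Taste shocks.* Let $U_{ij}(c)=\phi_iu(c)$ and $k_j(c)=c-\mu$, with $\phi_1>\dots>\phi_M>0$.

*Private skills.* Let $U_{ij}(c,l)=u(c)-\psi(l/\phi_i)$ and $k_j(c,l)=c-l$, with $0<\phi_1<\dots<\phi_M$.

In the last two models, $X$ is a compact box of nonnegative outcomes containing the first best in its interior. The functions are $C^2$ with $u',\psi',\psi''>0>u''$, and $\mathcal L$ contains all pairs. Constant outcomes at corners of $X$ give (b). The array $U_{ij}(x_j^*)$ has strictly increasing differences. Hence any $z$ with $g_{k+1,k}\le z_{k+1}-z_k\le-g_{k,k+1}$ satisfies $z_i-z_j\ge g_{ij}$ for all pairs, and does so strictly when these inequalities are strict. This gives (a).

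## 3 The cost of private information

### 3.1 Uninsurable variance

Let $\Omega$ be the compact space of infinite past histories $h=(\dots,h_{-2},h_{-1})$, and let $\nu$ be their stationary law. Write $hj$ for $h$ followed by $j$. Write $P_h$ for the row of $P$ indexed by $h_{-1}$, and $P_{hj}$ for its $j$th entry.

A function $D:\Omega\to\mathbb R^M$ is *centered* if $P_h\cdot D(h)=0$. A *score* is a centered function that depends on finitely many coordinates. Define
$$(LD)_{ij}(h)=D_i(h)-D_j(h)-(P_i-P_j)\cdot D(hj),\qquad (i,j)\in\mathcal L,$$
$$Q(D,D')=\int\sum_jP_{hj}D_j(h)D_j'(h)\,d\nu,\qquad Q(D)=Q(D,D).$$

**Definition 1** (Uninsurable variance).
$$\sigma^2=\inf\{Q(D):\ D\text{ is a score and }(LD)_{ij}(h)\ge g_{ij}\text{ for all }h\text{ and }(i,j)\in\mathcal L\}.$$

*Interpretation.* Suppose that report $j$ after reports $h$ earned $D_j(h)$ units of utility. Without discounting, $LD\ge g$ says that no single lie pays. Truthful payments are martingale differences with variance $Q(D)$. Each fixed memory length gives a finite quadratic program, and the values of these programs decrease to $\sigma^2$.

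For $z\in\mathbb R^M$, let $H^z=\sum_{k\ge0}P^k(z-(\pi\cdot z)\mathbf 1)$ and $D^z(h)=H^z-(P_h\cdot H^z)\mathbf 1$. Then
$$(LD^z)_{ij}=z_i-z_j,\qquad Q(D^z)=\sigma_\infty^2(z):=\lim_n\frac1n\operatorname{Var}\sum_{k<n}z_{\theta_k}.$$
By Assumption 2(a), the program is strictly feasible.

**Proposition 1.** *Under Assumptions 1 and 2:*

*(i) Every minimizing sequence of scores converges in $L^2(\nu)$ to the same function $D^*$.*

*(ii) $\sigma>0$ if and only if $g_{ij}>0$ for some $(i,j)\in\mathcal L$.*

*(iii) Suppose that the rows of $P$ increase in first-order stochastic dominance. Suppose that $(k+1,k)\in\mathcal L$ and $g_{k+1,k}\ge0$ for all $k<M$, and that $z_i^*=\sum_{k<i}g_{k+1,k}$ satisfies $z_i^*-z_j^*\ge g_{ij}$ on $\mathcal L$. Then $D^*=D^{z^*}$ and $\sigma^2=\sigma^2_\infty(z^*)$.*

*Proof: see Appendix A.*

The conditions on $g$ in (iii) hold in all three models. For hidden income they follow from subadditivity of $x\mapsto u(\mu+x)-u(\mu)$ on $[0,\infty)$.

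### 3.2 The least welfare loss

Throughout, put
$$a=\alpha\rho,\qquad b=r/\rho,\qquad q=1-\alpha r^2/\rho .$$
Then $ab=\beta$, $q=1-ab^2$ and $\delta\le q\le2\delta$.

**Theorem 1.** *Under Assumptions 1 and 2, as $\alpha r\to1$, uniformly in $\rho\in[r,1]$,*
$$W^*-\overline W_\rho=\Big(\frac{\sigma^2}{2T}+o(1)\Big)\Big(1-\frac{\alpha r^2}{\rho}\Big).$$

*Proof: see Appendices B and C.*

*Interpretation.* Incentives require innovations of variance $\sigma^2$ in the present value of utility. The individual discounts their delivery by $\beta$, and society discounts the cost by $a$. The least value of $\sum_k a^ky_k^2$ subject to $\sum_k\beta^ky_k=1$ is $q$, attained at $y_k=qb^k$.

When $\alpha=1$, the factor $q$ equals $1-r$ at $\rho=r$ and $1-r^2$ at $\rho=1$. If $\sigma>0$, protecting all future dates therefore doubles the loss in the limit.

**Remark 1.** For $\rho<1$, the lower bound on the loss uses the budget only in present value at discount factor $\rho$. Theorem 1 therefore also holds for a planner who can borrow and lend at the gross rate $1/\rho$.

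**Corollary 1.** *In the hidden-income model, let the rows of $P$ increase in first-order stochastic dominance, as they do for i.i.d. income. Then*
$$u(\mu)-\overline W_\rho\sim\frac{|u''(\mu)|}{2u'(\mu)^2}\,\sigma_\infty^2(z^*)\Big(1-\frac{\alpha r^2}{\rho}\Big),\qquad z_i^*=\sum_{k<i}\big[u(\mu+e^{k+1}-e^k)-u(\mu)\big].$$
*The same formula holds if individuals may also overstate income whenever they can afford the resulting transfer.*

*Proof: see Appendix A.*

### 3.3 An asymptotically optimal mechanism

From now on, subtract $U_{ii}(x_i^*)$ from every $U_{ij}$. This leaves incentives unchanged and makes $W^*=0$.

Fix $\varepsilon\in(0,1)$. By strict feasibility, there is a score $D$ with $Q(D)\le\sigma^2+\varepsilon$ and $LD\ge g+\varepsilon_0$ for some $\varepsilon_0>0$. Put
$$\hat b=\min\{b,1-\varepsilon\delta\},\qquad \kappa=(1-\beta\hat b)/\delta\in[1,2].$$
Let $\bar u^\pm=\sum_j\pi_jU_{jj}(x_j^\pm)$ and $\bar u=\min\{\bar u^+,-\bar u^-\}$. Choose $\bar s\in(0,1)$ with $(1-\bar s)\|D\|_\infty\le\bar s\bar u/4$. For a small $\eta>0$, let
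$$s(w)=\bar s\,\min\{1,(|w|/\eta-1)^+\}.$$
For small $y$, let $x_j(y)$ be the point near $x_j^*$ on the line $x_j^*+\mathbb Rv_j$ at which $U_{jj}=y$. Below, $\pm$ denotes the sign of $w$. Define
$$f_w(j)=(1-s(w))\,\kappa w\,T_j/T+s(w)U_{jj}(x_j^\pm),\qquad \bar f_w=\pi\cdot f_w,$$
$$F_w=\sum_{k\ge0}\beta^kP^k(f_w-\bar f_w\mathbf 1).$$

**Definition 2** (Account mechanism). Each individual starts with balance $w=0$ and a fictitious report history consisting of ones. Suppose that at date $t$ and age $n$ he has balance $w$ and history $h$, and reports $j$. He receives
$$x_j\Big(\kappa w\frac{T_j}{T}+\frac{m_{t,n}}{1-s(w)}\Big)\ \text{ with probability }1-s(w),\qquad x_j^\pm\ \text{ with probability }s(w).$$
His next balance $w'$ solves
$$\beta w'+\beta\delta\,P_j\cdot(F_{w'}-F_w)=w-\delta\bar f_w+\delta(1-s(w))D_j(h).\tag{1}$$
The deterministic adjustments $m_{t,n}$ are chosen in Appendix C to balance the budget.

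For hidden income and $|w|\le\eta$, the mechanism is simple. Consumption does not depend on current income, and $w'=\hat bw+\delta D_j(h)/\beta$. This is a risk-shifting rule with mean reversion and nearly minimal rewards. The lottery is used only at unusually large balances.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\varepsilon'>0$ there is $\delta_0>0$ with the following property. Whenever $\delta<\delta_0$ and $\rho\in[r,1]$, some account mechanism*

*(i) is sequentially incentive compatible;*

*(ii) balances the budget exactly at every date;*

*(iii) keeps every continuation utility within $\varepsilon'$ of $W^*$ after every history;*

*(iv) satisfies $W^*-W_\rho\le(\sigma^2/(2T)+\varepsilon')\,q$.*

*Proof: see Appendix C.*

In the hidden-income model, continuation utility under autarky tends to $\mathbb E u(e)<u(\mu)$. By (iii), patient individuals therefore prefer the mechanism to autarky after every history.

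### 3.4 Inequality and mobility

For $\rho<1$, draw date $t$ with probability $(1-\rho)\rho^t$, and then draw an individual alive at $t$. Call his age $N$, and let $x_n$ be his outcome at age $n$. Extend his types to negative ages as a stationary chain, and put $h_n=(\dots,\theta_{n-2},\theta_{n-1})$. Define
$$\xi_n^*=D^*_{\theta_n}(h_n),\qquad Z_n=bZ_{n-1}+q\,\xi_n^*,\qquad Z_{-1}=0.\tag{2}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $\sigma>0$. Take any sequence of parameters with $\alpha r\to1$ and $\rho\in[r,1)$, and any feasible incentive-compatible mechanisms with $W^*-W_\rho\sim\sigma^2q/(2T)$. Then*
$$q^{-1/2}\big(x_N-x^*_{\theta_N}-v_{\theta_N}Z_N/T\big)\to0\quad\text{in probability}.$$
*If also $(1-\alpha\rho)/q\to\chi$, then $\chi\in[0,1]$ and*
$$\frac{Z_N}{\sigma\sqrt q}\ \Rightarrow\ \sqrt{\mathsf V_\chi}\;\mathsf N,\qquad \mathsf V_\chi=\frac{1-\mathsf U^{(1-\chi)/\chi}}{1-\chi}.$$
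*Here $\mathsf N$ is standard normal, $\mathsf U$ is an independent uniform variable on $(0,1)$, $\mathsf V_0=1$ and $\mathsf V_1=-\log\mathsf U$.*

*Proof: see Appendix D.*

For hidden income, consumption is $\mu+Z_N/u'(\mu)$ to leading order. Past luck fades by the factor $r/\rho$ per period, whatever the income process and the utility function. The limit law is Laplace when $\rho=r$ and normal when $\chi=0$. Appendix B shows that $W_1\le W_\rho$. The theorem thus also covers mechanisms that are asymptotically optimal for $W_1$, using any $\rho\in[r,1)$ with $1-\rho=o(\delta)$.

## 4 Numerical examples

*Independent income.* Let incomes be i.i.d. on a grid with spacing $\Delta$. By Corollary 1, the loss in consumption units at $\rho=1$ is asymptotic to
$$\frac{|u''(\mu)|}{2u'(\mu)}\operatorname{Var}(e)\cdot\vartheta^2(1-\alpha r^2),\qquad \vartheta=\frac{u(\mu+\Delta)-u(\mu)}{\Delta u'(\mu)}<1.$$
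The second-order cost computed in the proof of Corollary 1 of Ogaku (2026) has the same first factor. In place of $\vartheta^2(1-\alpha r^2)$ it has
$$\frac{(1-\alpha r)^2}{\alpha r^2(1-\alpha)}=\frac{1-\alpha r^2}{\alpha r^2}+\frac{(1-r)^2}{r^2(1-\alpha)}.$$
The comparison shows two savings. Mean reversion removes the last term, and paying only the necessary information rent contributes $\vartheta^2$. That paper's example has $u(c)=-(c+1)^{-2}/2$, $\mu=4.5$ and $\Delta=1$, so $\vartheta=132/169$. As $\alpha=r\to1$, its cost expression is $4/(3\vartheta^2)\approx2.2$ times the minimum.

That paper also asserts sequential efficiency. Its argument values the planner's payoff by a symmetric-information function, which omits the growth of transfers found in its Lemma 2. We do not rely on that assertion.

*Memory can matter.* Take two incomes, with $P_1=(0.1,0.9)$ and $P_2=(0.5,0.5)$, and write $g=g_{21}$ and $d=D_2-D_1$. The constraint is $d(h)+0.4\,d(h1)\ge g$. If $d$ equals $d_1$ after a low report and $d_2$ after a high one, then $Q(D)=\frac9{280}(d_1^2+5d_2^2)$. The best constant choice is $d=5g/7$, which gives $d_1^2+5d_2^2=\frac{150}{49}g^2$. The feasible choice $d_1=10g/9$, $d_2=5g/9$ gives the smaller value $\frac{25}9g^2$. Without monotone transitions, rewards that depend only on the current report can thus be inefficient at first order.

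## 5 Conclusion

Under our assumptions, the first-order cost of private information depends on the type process only through $\sigma^2$ and average risk tolerance. Demography and social preferences enter only through $1-\alpha r^2/\rho$. Individual immiseration can be ruled out at no first-order cost, while protecting the average utility of all future ages multiplies the cost by at most two. The results are asymptotic and assume bounded utility. We have not treated utility that is unbounded below, or persistence that increases with patience.

## Appendix A. Proofs of Proposition 1 and Corollary 1

Let $\mathcal H$ be the Hilbert space of centered functions in $L^2(\nu;\mathbb R^M)$ with inner product $Q$. Since $P$ is positive, its norm is equivalent to the $L^2$ norm.

**Lemma 1.** *There are $D^*\in\mathcal H$ and nonnegative $\Lambda_{ij}\in L^1(\nu)$, $(i,j)\in\mathcal L$, such that every minimizing sequence of scores converges to $D^*$ and*
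$$Q(D^*)=\sigma^2=\int\Lambda\cdot g\,d\nu .$$
*Moreover, the integrable vector functions*
$$A(h)=\sum_{(i,j)\in\mathcal L}\Lambda_{ij}(h)(\mathbf 1_i-\mathbf 1_j),\qquad \gamma(hj)=\sum_{i:(i,j)\in\mathcal L}\Lambda_{ij}(h)\frac{P_i-P_j}{P_{hj}},$$
*where $\mathbf 1_i$ is the $i$th unit vector, satisfy*
$$A_j(h)-\gamma_j(h)=P_{hj}D_j^*(h)\quad\nu\text{-a.e.}\tag{3}$$

*Proof.* Let $\mathcal C$ be the space of centered continuous functions. Scores are uniformly dense in $\mathcal C$. Mixing with the strictly feasible score $D^z$ shows that the infimum in Definition 1 is unchanged if it is taken over $\mathcal C$.

We use the Lagrange multiplier theorem (Luenberger, 1969, §8.3, Theorem 1). It applies to a convex program with finite value whose constraint map takes values in an ordered normed space and satisfies the constraint, at some point, in the interior of the ordering cone. It provides a positive continuous multiplier for which the infimum of the Lagrangian equals the value. Applied in $C(\Omega;\mathbb R^{\mathcal L})$, it gives finite nonnegative measures $\Lambda_{ij}$ with
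$$\sigma^2=\inf_{D\in\mathcal C}\Big\{Q(D)-2\int(LD-g)\cdot d\Lambda\Big\}.$$
Because this infimum is finite, the linear functional $D\mapsto\int LD\cdot d\Lambda$ is bounded in the norm of $\mathcal H$. As $\mathcal C$ is dense in $\mathcal H$, there is $D^*\in\mathcal H$ with
$$\int LD\cdot d\Lambda=Q(D^*,D)\quad(D\in\mathcal C),\qquad \sigma^2=2\int g\cdot d\Lambda-Q(D^*).\tag{4}$$
For feasible $D$, it follows that
$$Q(D-D^*)=Q(D)-2\int LD\cdot d\Lambda+Q(D^*)\le Q(D)-\sigma^2 .$$
Minimizing sequences therefore converge to $D^*$. Hence $Q(D^*)=\sigma^2$, and then $\int g\cdot d\Lambda=\sigma^2$.

Both sides of the first identity in (4) are unchanged when a scalar function times $\mathbf 1$ is added to $D$. Both are integrals of $D$ against finite vector measures. The identity therefore holds for every bounded Borel $D$.

We next show that $\Lambda$ is absolutely continuous. Take a $\nu$-null Borel set, and let $\mathcal N$ be its closure under appending and deleting last entries. Since $P$ is positive, these operations preserve null sets, so $\mathcal N$ is null. Also $1_{\mathcal N}(hj)=1_{\mathcal N}(h)$, so $L(1_{\mathcal N}D)=1_{\mathcal N}LD$. By (4),
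$$\int_{\mathcal N}LD\cdot d\Lambda=0\quad\text{for all bounded Borel }D.\tag{5}$$
For a feasible score, this gives
$$Q(D^*,D)=\int_{\mathcal N^c}LD\cdot d\Lambda\ge\sigma^2-\int_{\mathcal N}g\cdot d\Lambda .$$
Letting $D\to D^*$ shows that $\int_{\mathcal N}g\cdot d\Lambda\ge0$. Now apply (5) to $D^z$:
$$\sum_{(i,j)\in\mathcal L}(z_i-z_j-g_{ij})\,\Lambda_{ij}(\mathcal N)\le0 .$$
Every coefficient is positive, so $\Lambda(\mathcal N)=0$. We may identify $\Lambda$ with its density.

Finally, stationarity gives $\int\Lambda\cdot LD\,d\nu=\int(A-\gamma)\cdot D\,d\nu$ for all bounded Borel $D$. Comparison with (4) proves (3). ∎

*Proof of Proposition 1.* Part (i) is in Lemma 1.

For (ii), if $g\le0$ then $D=0$ is feasible. Conversely, if $\sigma=0$, a minimizing sequence tends to zero in $L^2(\nu)$. So does its image under $L$, because $P$ is positive. Hence $g\le0$.

For (iii), let $K_{kl}=\sum_{j>l}(P_{k+1,j}-P_{k,j})\ge0$. If a vector $H$ has increments $d_l=H_{l+1}-H_l$, then $PH$ has increments $Kd$. Since $P^nH$ tends to a constant vector, $K^n\to0$.

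Let $D$ be a feasible score, and put $\underline d_k=\min_h(D_{k+1}(h)-D_k(h))$ and $\tilde g_k=g_{k+1,k}$. The adjacent constraints give $\underline d\ge\tilde g+K\underline d$. Iterating,
$$\underline d\ge\sum_{n\ge0}K^n\tilde g\ge0 .$$
The sum is the vector of increments of $H^{z^*}$. For centered $D$,
$$\sum_jP_{hj}D_j^2=\sum_{i>j}P_{hi}P_{hj}(D_i-D_j)^2,$$
which is nondecreasing in nonnegative increments. Hence $Q(D)\ge Q(D^{z^*})$. Since $D^{z^*}$ is feasible, it is the minimizer. ∎

*Proof of Corollary 1.* The formula follows from Theorem 1 and Proposition 1(iii).

For the last claim, first allow all reports, and extend $u$ to $[-e^M,0]$ by $u(c)=u(0)+u'(\mu)c$. The extended function lies strictly below its tangent at $\mu$, except at $\mu$. Assumptions 1 and 2 therefore hold with the same $z$ and $x^\pm$. For $i<j$,
$$z_i^*-z_j^*\ge u'(\mu)(e^i-e^j)>g_{ij},$$
so Proposition 1(iii) gives the same $\sigma$. The model in which only affordable overstatements are possible lies between this model and the one with no overstatements. ∎

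## Appendix B. The lower bound in Theorem 1

### B.1 A representative individual

Fix a feasible incentive-compatible mechanism and $\rho<1$. Sample an individual as in Section 3.4. The probability of birth date $t_0$ and age $n$ is $(1-\rho)\rho^{t_0}(\alpha\rho)^n$ times the initial mass of that cohort. Thus cohort and age are independent, and $\Pr(N=n)=(1-a)a^n$. We treat the cohort as a lottery drawn before birth, and write
$$\langle \Xi\rangle=(1-a)\sum_{n\ge0}a^n\,\mathbb E\Xi_n$$
for any process $\Xi$.

Let $y_n=U_{\theta_n\theta_n}(x_n)$ and $\ell_n=\ell_{\theta_n}(x_n)$. Then $W_\rho=\langle y\rangle$. Expected cost at age $n$ is $\lambda\,\mathbb E(y_n+\ell_n)$, so feasibility gives
$$\langle\ell\rangle\le-W_\rho .\tag{6}$$

Let $\mathcal F_n$ be generated by all types and lotteries up to age $n$, including the fictitious types at negative ages. Let $V_n(i)$ be the truthful continuation utility of type $i$ at age $n$, before that period's lottery. The vector $V_n$ is $\mathcal F_{n-1}$-measurable and uniformly bounded. Put
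$$D_n=\delta^{-1}\big(V_n-(P_{h_n}\cdot V_n)\mathbf 1\big),\qquad \xi_n=D_n(\theta_n).$$

Define $\omega_0=(1-a)/\delta$ and $\omega_n=(1-b)(1-a)a^n/\delta$ for $n\ge1$. For any bounded sequence $B_n$,
$$(1-a)\sum_na^n(B_n-\beta B_{n+1})=\delta\sum_n\omega_nB_n .\tag{7}$$
Taking $B_n=1$ shows that the nonnegative weights $\omega_n$ sum to one. Taking $B_n=\mathbb EV_n(\theta_n)$ shows that
$$W_1\le W_\rho .\tag{8}$$

**Lemma 2.** *Let $\zeta_n$ be measurable with respect to $(\mathcal F_{n-1},\theta_n)$, with $\mathbb E[\zeta_n\mid\mathcal F_{n-1}]=0$ and $\sup_n\mathbb E\zeta_n^2<\infty$. Put $Z_n^\zeta=q\sum_{k=0}^nb^{n-k}\zeta_k$. Then*
$$\langle(Z^\zeta)^2\rangle=q\langle\zeta^2\rangle,\qquad\langle Z^\zeta y\rangle=q\langle\zeta\xi\rangle .$$
*In particular, $q\langle\xi^2\rangle\le\langle y^2\rangle$.*

*Proof.* The first identity follows from orthogonality and $\sum_k(ab^2)^k=1/q$. Since $ab=\beta$,
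$$\langle Z^\zeta y\rangle=q(1-a)\sum_ka^k\,\mathbb E\Big[\zeta_k\sum_{n\ge k}\beta^{n-k}y_n\Big].$$
The expectation equals $\mathbb E[\zeta_kV_k(\theta_k)]/\delta=\mathbb E[\zeta_k\xi_k]$. For the last claim, take $\zeta=\xi$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 3.** *Let $J_n$ be adapted, with $J_{-1}=0$ and $\|J_n-J_{n-1}\|_2\le C\delta$ for all $n\ge0$. Then*
$$\big|\mathbb E[(T_{\theta_n}-T)J_n]\big|\le C'\delta,\qquad\big|\mathbb E[(T_{\theta_n}-T)J_n^2]\big|\le C'\delta(\|J_n\|_2+\delta),$$
*where $C'$ depends only on $C$ and the primitives.*

*Proof.* For $p=1,2$, write $J_n^p=\sum_{k=0}^n(J_{n-k}^p-J_{n-k-1}^p)$. The $k$th term is $\mathcal F_{n-k}$-measurable. Its $L^1$ norm is at most $C\delta$ if $p=1$, and at most $2C\delta(\|J_n\|_2+C(k+1)\delta)$ if $p=2$. Since $|\mathbb E[T_{\theta_n}-T\mid\mathcal F_{n-k}]|$ decays geometrically in $k$, summing proves the claim. ∎

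### B.2 The variance that incentives require

For the rest of this appendix, take a sequence of parameters and mechanisms with $\delta\to0$, $\rho\in[r,1)$ and $-W_\rho=O(\delta)$. It suffices to prove the lower bound along such sequences.

Assumption 1 and boundedness give constants $c,C>0$ with
$$\ell_j(x)\ge c\min\{|x-x_j^*|^2,1\},\qquad|U_{jj}(x)|\le C\min\{|x-x_j^*|,1\}.$$
By (6), Lemma 2 and positivity of $P$,
$$\big\langle\min\{|x-x_\theta^*|^2,1\}\big\rangle=O(\delta),\qquad\langle y^2\rangle=O(\delta),\qquad\langle|D|^2\rangle=O(1).\tag{9}$$

**Lemma 4.** $\liminf\langle\xi^*\xi\rangle\ge\sigma^2$.

*Proof.* Let $G_{ij}=U_{ij}-U_{jj}$, so that $G_{ij}(x_j^*)=g_{ij}$. A type $i$ may report $j$ once and be truthful afterwards. Hence, almost surely,
$$V_n(i)-V_n(j)\ge\mathbb E\big[\delta G_{ij}(x_n)+\beta(P_i-P_j)\cdot V_{n+1}\ \big|\ \mathcal F_{n-1},\theta_n=j\big].$$
Multiply by $\Lambda_{ij}(h_n)$, sum over $\mathcal L$ and take expectations. All terms are integrable because $\Lambda$ is integrable and utilities are bounded. We obtain
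$$\mathbb E[A(h_n)\cdot V_n]\ge\delta\,\mathbb E\Gamma_n+\beta B_{n+1},$$
where
$$B_n=\mathbb E[\gamma(h_n)\cdot V_n],\qquad\Gamma_n=\sum_{(i,j)\in\mathcal L}\Lambda_{ij}(h_n)\,G_{ij}(x_n)\frac{1\{\theta_n=j\}}{P_{h_nj}} .$$
By (3), the left side equals $B_n+\delta\,\mathbb E[\xi_n^*\xi_n]$. Averaging over $n$ and using (7),
$$\langle\xi^*\xi\rangle\ge\langle\Gamma\rangle-\sum_n\omega_nB_n .\tag{10}$$

Each $h_n$ has law $\nu$, so $\Lambda(h_N)$ has a fixed integrable distribution. The $G_{ij}$ are bounded and continuous, and $x_N-x^*_{\theta_N}\to0$ in probability by (9). Therefore $\langle\Gamma\rangle\to\int\Lambda\cdot g\,d\nu=\sigma^2$.

The coordinates of $\gamma$ sum to zero, so $B_n=\mathbb E[\gamma(h_n)\cdot\delta D_n]$. The vectors $\delta D_n$ are uniformly bounded. Since $\omega_n\le(1-a)a^n/\delta$, (9) gives
$$\sum_n\omega_n\mathbb E|\delta D_n|^2\le\delta\langle|D|^2\rangle=O(\delta).$$
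Thus, for every $R>0$,
$$\Big|\sum_n\omega_nB_n\Big|\le R\cdot O(\sqrt\delta)+C\int_{|\gamma|>R}|\gamma|\,d\nu .$$
Let $\delta\to0$ and then $R\to\infty$. The last term in (10) vanishes. ∎

### B.3 Completing the square

Let $Z$ be the process (2). Lemmas 2 and 4 give
$$\langle Z^2\rangle=q\sigma^2,\qquad\langle Zy\rangle\ge q\sigma^2-o(\delta).\tag{11}$$
Also $\|Z_n-Z_{n-1}\|_2\le q\sigma+(1-b)\|Z_{n-1}\|_2\le2q\sigma$. By Lemma 3,
$$\langle T_\theta Z^2\rangle=Tq\sigma^2+o(\delta).\tag{12}$$

The variables $Z_N^2/\delta$ are uniformly integrable. To see this, take a score $D'$ and put $\zeta_n=D'_{\theta_n}(h_n)$. Burkholder's inequality for bounded martingale differences gives
$$\langle(Z^\zeta)^4\rangle\le Cq^4\sum_{k,l\ge0}b^{2k+2l}a^{\max(k,l)}\le Cq^4\Big(\sum_{k\ge0}(1-q)^{k/2}\Big)^2\le4Cq^2 .$$
Moreover, $\langle(Z-Z^\zeta)^2\rangle=q\,Q(D^*-D')$, and $Q(D^*-D')$ can be made arbitrarily small.

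Let $\Delta_n=x_n-x^*_{\theta_n}$ if this vector has norm at most $\delta^{1/4}$, and let $\Delta_n=0$ otherwise. By (9), the second case has probability $O(\sqrt\delta)$ at age $N$. Its contribution to $\langle Zy\rangle$ is $o(\delta)$, by Cauchy–Schwarz and uniform integrability. Since $\langle|\Delta|^2\rangle=O(\delta)$, Taylor's theorem gives
$$\langle Zy\rangle=\langle Z\,v_\theta^\top S_\theta\Delta\rangle+o(\delta),\qquad2\langle\ell\rangle\ge\langle\Delta^\top S_\theta\Delta\rangle-o(\delta).$$
Put $R_n=\Delta_n-v_{\theta_n}Z_n/T$. Then
$$\langle\Delta^\top S_\theta\Delta\rangle=\langle R^\top S_\theta R\rangle+\frac2T\langle Z\,v_\theta^\top S_\theta\Delta\rangle-\frac{\langle T_\theta Z^2\rangle}{T^2}.$$
Combining this with (6), (11) and (12),
$$-W_\rho\ \ge\ \frac{q\sigma^2}{2T}+\frac12\langle R^\top S_\theta R\rangle-o(\delta).\tag{13}$$
The sequence was arbitrary, so the lower bound is uniform in $\rho\in[r,1)$. For $\rho=1$, use (8) with a discount factor in $[r,1)$ within $\delta^2$ of one. This changes $q$ by $o(\delta)$. ∎

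## Appendix C. Proof of Theorem 2 and the upper bound in Theorem 1

We fix $\varepsilon$, $D$ and $\bar s$, then take $\eta$ small, and finally take $\delta$ small. Error terms in $\delta$ may depend on the earlier choices. They are uniform in dates, ages, histories and $(\alpha,r,\rho)$.

**Step 1: the balance stays bounded.** The maps $f_w$ and $F_w$ are Lipschitz in $w\in\mathbb R$, uniformly in $\beta$. For small $\delta$, the left side of (1) is thus continuous in $w'$, with difference quotients at least $1/2$. The equation has a unique solution, and $|w'-w|=O(\delta)$ for $|w|\le3\eta$.

Write $\bar f_w=\kappa w+I(w)$, where $I(w)=s(w)(\bar u^\pm-\kappa w)$. Then (1) gives
$$w'=\hat bw+\frac\delta\beta\big[(1-s(w))D_j(h)-I(w)\big]+O(\delta^2).\tag{14}$$
Take $\eta\le\bar u/12$. For $|w|\le3\eta$ we have $wI(w)\ge0$ and $|I(w)|\ge s(w)\bar u/2$. If $2\eta\le|w|\le3\eta$, the bracket in (14) has the sign opposite to $w$ and magnitude at least $\bar s\bar u/4$. Hence $[-3\eta,3\eta]$ is invariant under all reports.

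**Step 2: incentives.** Take any deterministic adjustments with $|m_{t,n}|\le\eta$. Let $H_w(h)=(1-s(w))D(h)+F_w$ and
$$V(i)=w+\delta H_w(h)_i+\delta\sum_{k\ge0}\beta^km_{t+k,n+k}.$$
Let $V'$ be the corresponding vector in the next period after report $j$. We have $F_w=f_w-\bar f_w\mathbf 1+\beta PF_w$ and $P_j\cdot D(hj)=0$. Equation (1) is therefore equivalent to
$$V(j)=\delta\big(f_w(j)+m_{t,n}\big)+\beta P_j\cdot V'.$$
The term in parentheses is the expected flow utility of a truthful type $j$. Since $V$ is bounded, it is the truthful continuation value.

A single lie $(i,j)$ is unprofitable if
$$H_w(h)_i-H_w(h)_j-\beta(P_i-P_j)\cdot H_{w'}(hj)\ge\mathbb E\,G_{ij}(x),$$
where $x$ is the random outcome after report $j$. Write $s=s(w)$. The left side equals
$$(1-s)(LD)_{ij}(h)+f_w(i)-f_w(j)+O(\delta).$$
By the choice of $D$ and Assumption 2(b), this is at least
$$(1-s)(g_{ij}+\varepsilon_0)+s\,G_{ij}(x_j^\pm)-C\eta-O(\delta),$$
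with $C$ independent of $\eta$. The right side differs from $(1-s)g_{ij}+sG_{ij}(x_j^\pm)$ by an amount that tends to zero with $\eta$. Since $1-s\ge1-\bar s>0$, the inequality holds for small $\eta$ and then small $\delta$. Utilities are bounded, so the one-shot deviation principle proves (i).

**Step 3: moments under truth-telling.** The law of $w_n$ does not depend on the adjustments. We have $w_0=0$ and $|w_1|=O(\delta)$. For $n\ge1$, the score in (14) has conditional mean zero. Also $wI(w)\ge0$ and $1-\hat b\ge\varepsilon\delta$. Expanding $w_{n+1}^p$ around $w_n^p$ for $p=2,4$ gives
$$\mathbb Ew_{n+1}^p\le(1-p\varepsilon\delta)\,\mathbb Ew_n^p+C\delta^2\big(\mathbb Ew_n^{p-2}+\delta^{p-2}\big).$$
Consequently,
$$\mathbb Ew_n^2=O(\delta),\qquad\mathbb Ew_n^4=O(\delta^2),\qquad\Pr(|w_n|>\eta)=O(\delta^2).\tag{15}$$

Define $w_0^\circ=0$ and $w^\circ_{n+1}=\hat bw_n^\circ+\delta D_{\theta_n}(h)/\beta$, where $h$ is the report history at age $n$. By (15), recursion (14) differs from this linear recursion by a term of $L^2$ norm $O(\delta^2)$. Hence $\|w_n-w_n^\circ\|_2=O(\delta)$.

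The scores at different ages are orthogonal. After a fixed number of ages, they have mean zero and variance $Q(D)$. Therefore $\mathbb Ew_n=O(\delta)$ and
$$\kappa^2\,\mathbb Ew_n^2=\varsigma_n+o(\delta),\qquad\varsigma_n:=\frac{(1-\beta\hat b)^2}{\beta^2}\,Q(D)\sum_{k<n}\hat b^{2k}=O(\delta).\tag{16}$$
Lemma 3 and (15) also give
$$\mathbb Ef_{w_n}(\theta_n)=O(\delta),\qquad\mathbb E[T_{\theta_n}w_n^2]=T\,\mathbb Ew_n^2+o(\delta).$$

**Step 4: exact budget balance.** For a number $Y_t$ with $|Y_t|\le\delta^{3/4}$, set
$$m_{t,n}=Y_t-\mathbb Ef_{w_n}(\theta_n).$$
Every cohort alive at date $t$ then has mean flow utility $Y_t$.

Recall that $\ell_j(x_j(y))=y^2/(2T_j)+o(y^2)$. By (15), the expected remainder is $o(\delta)$, and the event $|w_n|>\eta$ contributes $O(\delta^2)$. The terms involving $m_{t,n}$ contribute $O(\delta^{5/4})$. Expected regret at age $n$ is therefore
$$\frac{\kappa^2\,\mathbb E[T_{\theta_n}w_n^2]}{2T^2}+o(\delta)=\frac{\varsigma_n}{2T}+o(\delta),$$
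uniformly in $|Y_t|\le\delta^{3/4}$.

Aggregate cost at date $t$ is $\lambda$ times the sum of $Y_t$ and average regret. It is continuous in $Y_t$, negative at $-\delta^{3/4}$ and positive at $\delta^{3/4}$. Choose $Y_t$ to make it zero. This proves (ii).

Before normalization, continuation utility is $V(i)$ plus the first-best continuation value, which is $W^*+O(\delta)$. Since $|V(i)|\le3\eta+O(\delta^{3/4})$, (iii) holds for small $\eta$.

**Step 5: welfare.** At date $t$, the mass of individuals older than $k$ is $\alpha^{k+1}$ for $k<t$, and zero otherwise. Step 4 and (16) give
$$-Y_t=\frac{Q(D)}{2T}\frac{(1-\beta\hat b)^2}{\beta^2}\sum_{k<t}\alpha^{k+1}\hat b^{2k}+o(\delta).$$
For $\rho<1$, average over $t$ with weights $(1-\rho)\rho^t$. For $\rho=1$, use $W_1\ge\inf_tY_t$. In both cases,
$$-W_\rho\le\frac{Q(D)}{2T}\,\frac a{\beta^2}\,\frac{(1-\beta\hat b)^2}{1-a\hat b^2}+o(\delta).$$
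Since $0\le b-\hat b\le\varepsilon\delta$ and $1-a\hat b^2\ge q\ge\delta$,
$$\frac{(1-\beta\hat b)^2}{1-a\hat b^2}=q+\frac{a(b-\hat b)^2}{1-a\hat b^2}\le(1+\varepsilon^2)\,q .$$
Finally, $a/\beta^2\to1$ and $Q(D)\le\sigma^2+\varepsilon$. Taking $\varepsilon$ small proves (iv). Together with Appendix B, this proves Theorem 1. ∎

## Appendix D. Proof of Theorem 3

For the given mechanisms, (13) implies $\langle|R|^2\rangle=o(\delta)$. Also $\Delta_N=x_N-x^*_{\theta_N}$ with probability tending to one. This proves the first claim.

For the second, we first show that as $n\to\infty$ and $b\to1$ in any manner,
$$\frac{\sum_{k=0}^nb^{n-k}\xi_k^*}{\big(\sum_{k=0}^nb^{2k}\big)^{1/2}}\Rightarrow\sigma\mathsf N .\tag{17}$$
Replace $D^*$ by a score $D'$. The normalized summands are then martingale differences whose largest absolute value tends to zero. The sum of their conditional variances tends to $Q(D')$ in $L^2$, because functions of finitely many coordinates of the chain have geometrically decaying covariances. These two conditions imply convergence to a centered normal law with variance $Q(D')$ (Hall and Heyde, 1980, Corollary 3.1). The replacement changes the normalized sum by $Q(D^*-D')^{1/2}$ in $L^2$. Letting $D'\to D^*$ proves (17).

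The age $N$ is independent of the types and tends to infinity in probability. Conditioning on $N$, (17) reduces the claim to
$$q\sum_{k=0}^Nb^{2k}\Rightarrow\mathsf V_\chi .\tag{18}$$
The identity $q=(1-a)+a(1-b^2)$ shows that $\chi\in[0,1]$ and $(1-b^2)/q\to1-\chi$. Also $(1-a)N\Rightarrow-\log\mathsf U$.

If $0<\chi<1$, then $b^{2N}\Rightarrow\mathsf U^{(1-\chi)/\chi}$, and summing the geometric series gives (18). If $\chi=0$, then $b^{2N}\to0$ in probability and the limit is $1$. If $\chi=1$, then $b^{2N}\to1$ in probability, and the limit is that of $qN$, namely $-\log\mathsf U$. ∎

## References

Atkeson, A. and R. E. Lucas (1992). On efficient distribution with private information. *Review of Economic Studies* 59, 427–453.

Atkeson, A. and R. E. Lucas (1995). Efficiency and equality in a simple model of efficient unemployment insurance. *Journal of Economic Theory* 66, 64–88.

Balseiro, S., H. Gurkan and P. Sun (2019). Multiagent mechanism design without money. *Operations Research* 67, 1417–1436.

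Battaglini, M. and R. Lamba (2019). Optimal dynamic contracting: The first-order approach and beyond. *Theoretical Economics* 14, 1435–1482.

Bewley, T. (1972). Existence of equilibria in economies with infinitely many commodities. *Journal of Economic Theory* 4, 514–540.

Blanchard, M. and P. Jaillet (2024). Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066.

Bloedel, A. W., R. V. Krishna and O. Leukhina (2025). Insurance and inequality with persistent private information. *Econometrica* 93, 821–857.

Farhi, E. and I. Werning (2007). Inequality and social discounting. *Journal of Political Economy* 115, 365–402.

Fernandes, A. and C. Phelan (2000). A recursive formulation for repeated agency with history dependence. *Journal of Economic Theory* 91, 223–247.

Green, E. J. (1987). Lending and the smoothing of uninsurable income. In E. Prescott and N. Wallace (eds.), *Contractual Arrangements for Intertemporal Trade*. University of Minnesota Press.

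Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hörner, J., S. Takahashi and N. Vieille (2015). Truthful equilibria in dynamic Bayesian games. *Econometrica* 83, 1795–1848.

Loch-Temzelides, T. (2026). Optimal insurance with persistent private information: Welfare and finite-horizon approximation. arXiv:2612.31801.

Luenberger, D. G. (1969). *Optimization by Vector Space Methods*. Wiley.

Marcet, A. and R. Marimon (1992). Communication, commitment, and growth. *Journal of Economic Theory* 58, 219–249.

Ogaku, M. (2026). Insuring uninsurable income. arXiv:2204.00347, version of March 2026.

Phelan, C. (2006). Opportunity and social mobility. *Review of Economic Studies* 73, 487–504.

Sannikov, Y. (2008). A continuous-time version of the principal–agent problem. *Review of Economic Studies* 75, 957–984.

Sugaya, T. and A. Wolitzky (2025). Nonrecursive dynamic incentives: A rate of convergence approach. *Theoretical Economics* 20, 1461–1520.

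Thomas, J. and T. Worrall (1990). Income fluctuation and asymmetric information: An example of a repeated principal–agent problem. *Journal of Economic Theory* 51, 367–390.
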